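# The Exact Order of the Multivariate Spectral Gradient Algorithm at a Minimizer with Diagonal Generalized Hessian

Claude

*Autonomous unpublished manuscript*

We determine the worst-case order of the multivariate spectral gradient algorithm on the Moreau–Yosida regularization of a convex function. The regularized gradient is assumed to have, at the minimizer only, a diagonal directional derivative with a quadratic remainder and with slopes inside the safeguard interval. We use exact proximal values, unshifted secant quotients, a unit first trial step, and line search parameters with $\rho\ge 1/4$, or with $\rho>0$ and $\sigma<1/2$. If $m$ coordinates have unequal one-sided slopes, the worst-case R-order in every dimension $n\ge2$ is exactly $2^{1/2}$ for $m=0$, $2^{1/3}$ for $m=1$, and $2^{1/4}$ for $m\ge2$. Alternation with proximal steps locally restores $2^{1/2}$ for all $m$. Uniformly in the dimension, this is optimal among deterministic methods that move a coordinate only after observing a nonzero partial derivative in it.

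## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, possibly nonsmooth, and let $\lambda>0$. Its Moreau–Yosida regularization is

$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\tag{1}$$

and the minimizer in (1) is denoted by $p(x)$. The function $F$ is convex and has the same minimizers as $f$. The map $p$ is nonexpansive, and $g(x)=\nabla F(x)=(x-p(x))/\lambda$ is Lipschitz with constant $1/\lambda$ [1].

We study minimizers $x^*$ at which

$$g(x^*+e)=\phi(e)+O(\|e\|^2),\qquad \phi^i(e)=\begin{cases}h_i^+e^i,&e^i\ge0,\\ h_i^-e^i,&e^i<0,\end{cases}\tag{2}$$

with $0<h_i^\pm\le1/\lambda$. Coordinate $i$ is a *kink* if $h_i^+\ne h_i^-$, and $m$ denotes the number of kinks. The remainder in (2) may couple all the variables.

**Proposition 1.** *If $g$ is strongly semismooth at a minimizer $x^*$ and the B-subdifferential $\partial_Bg(x^*)$ consists of nonsingular diagonal matrices, then (2) holds.*

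*Proof.* Strong semismoothness gives $g(x^*+e)=\phi(e)+O(\|e\|^2)$ with $\phi=g'(x^*;\cdot)$ [2]. By the mean value theorem and the upper semicontinuity of the generalized Jacobian [3], $\phi(e)-\phi(e')=V(e-e')$ for some $V\in\operatorname{conv}\partial_Bg(x^*)$. Each such $V$ is diagonal with entries in $(0,1/\lambda]$. Hence $\phi^i$ depends only on $e^i$, and positive homogeneity gives (2). □

For an example, let $f=\psi+\|\cdot\|_1$, where $\psi$ is convex with Lipschitz Hessian. Put $H=\nabla^2\psi(x^*)$ and $I=\{i:|\partial_i\psi(x^*)|=1\}$, and suppose that the block $H_{II}$ is diagonal and positive definite. Near $x^*$ we have $p^i(x)=0$ for $i\notin I$. The other optimality conditions for (1) then decouple up to $O(\|e\|^2)$, which gives (2) with slopes $1/\lambda$ or $H_{ii}/(1+\lambda H_{ii})$. The kinks are the $i\in I$ with $x^{*i}=0$, that is, the indices at which strict complementarity fails.

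The multivariate spectral gradient (MSG) method of Han, Yu, and Guan [4] gives each coordinate its own secant stepsize. Hu [5] applied it to (1), with the nonmonotone line search of Zhang and Hager [6]. Hu's motivation is the quadratic convergence reported in [4] for positive definite diagonal Hessians, but [5] studies only global convergence. We ask how much of the fast convergence survives when the diagonal structure is generalized, and is present only at the solution.

Earlier theory covers the separable case, in which the iteration splits into scalar secant methods. With a Lipschitz second derivative, their order is generically $(1+\sqrt5)/2$ [7], so the convergence is quadratic only over two steps. At a strongly semismooth zero with positive one-sided derivatives, Potra, Qi, and Sun [8] proved three-step quadratic convergence of the scalar method. Theirs is the closest result to ours.

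The MSG update is also Schubert's sparse update with a diagonal pattern. Its superlinear theory [9] requires that pattern throughout a neighborhood. Under (2) alone, one coordinate of a step can be as small as the coupling term, and its secant quotient then carries no information. A single spectral stepsize does not avoid the difficulty: the Barzilai–Borwein method can fail to be superlinear on open sets of quadratic problems when $n\ge4$ [10].

We show that the safeguarded algorithm nevertheless squares its error, on average, at least once in every

$$\ell=2+\min\{m,2\}\tag{3}$$

iterations. This count cannot be improved in any dimension $n\ge2$.

Section 2 states the algorithm and Section 3 proves the rate. Section 4 contains the matching examples, an alternating variant, and a lower bound for coordinatewise methods. Section 5 concludes.

## 2. Algorithm

We write $g_k=g(x_k)$ and $F_k=F(x_k)$.

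**Algorithm 2.** Choose $x_0\in\mathbb R^n$, $\sigma,\epsilon\in(0,1)$, $\delta>0$, and $\rho\in[0,1]$. Put $J_0=F_0$, $E_0=1$, $\lambda_0^i=1$ for all $i$, and $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise put $d_k^i=-g_k^i/\lambda_k^i$.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$F(x_k+\alpha d_k)\le J_k+\sigma\alpha g_k^Td_k.\tag{4}$$

Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$, and $y_k=g_{k+1}-g_k$.

*Step 3.* Put $E_{k+1}=\rho E_k+1$, $\theta_k=1-1/E_{k+1}$, and $J_{k+1}=\theta_kJ_k+(1-\theta_k)F_{k+1}$.

*Step 4.* Put $\lambda_{k+1}^i=y_k^i/s_k^i$ if this quotient is defined and positive, and $\lambda_{k+1}^i=s_k^Ty_k/s_k^Ts_k$ otherwise. Replace any value outside $(\epsilon,1/\epsilon)$ by $\delta$. Increase $k$ and return to Step 1.

*Remarks.* (i) This is Algorithm 5 of [5] with exact values, first trial step $\beta=1$, and shift $\gamma=0$. A fixed shift $\gamma>0$ adds $\gamma s_k$ to $y_k$. On $F=\frac h2\|x\|^2$ it produces the quotient $h+\gamma$, and hence only linear convergence.

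(ii) All $\lambda_k^i$ lie in $[\underline\lambda,\overline\lambda]=[\min\{\epsilon,\delta\},\max\{1/\epsilon,\delta\}]$. Induction gives $F_k\le J_k\le J_{k-1}$. By the descent lemma, (4) holds whenever $\alpha\le2(1-\sigma)\underline\lambda\lambda$. Thus $\alpha_k\ge\underline\alpha$ for a constant $\underline\alpha>0$.

(iii) We have $E_{k+1}\le k+2$, $\theta_k\ge\rho/(1+\rho)$, and $\theta_k\to\rho$.

## 3. Order of Convergence

**Assumption A.** (i) Expansion (2) holds, with $\epsilon<h_i^\pm<1/\epsilon$ for all $i$.

(ii) Either $\rho\ge1/4$, or $\rho>0$ and $\sigma<1/2$.

Part (ii) includes the values $\sigma=0.9$, $\rho=0.75$ used in [5]. Some restriction is necessary: if $\rho=0$ and $\sigma>1/2$, then (4) rejects the exact Newton step on every strictly convex quadratic.

Put

$$e_k=x_k-x^*,\qquad t_k=\|e_k\|,\qquad r_k=g_k-\phi(e_k).$$

The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $k$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Since $g$ is Lipschitz,

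$$t_{k+1}\lesssim t_k.\tag{5}$$

The algorithm commutes with reflections of coordinates, so we may assume $h_i^-\le h_i^+$ for all $i$. For a fixed coordinate $i$, write

$$u_k=e_k^i,\qquad z_k=e_k^i+d_k^i,\qquad \omega_k=\begin{cases}\min\{|u_k|,|u_{k+1}|\},&u_ku_{k+1}<0,\\0,&\text{otherwise}.\end{cases}$$

The first lemma shows that a secant quotient can be inaccurate only when the partial derivative that it divides is small.

**Lemma 3.** *Under Assumption A(i), put $R_k=|r_k^i|+|r_{k+1}^i|$. There are numbers $c_k\ge0$, bounded above, such that*

$$|z_{k+1}+c_k\omega_k|\lesssim R_k\tag{6}$$

*and, if $s_k^i\neq0$,*

$$|z_{k+1}+c_k\omega_k|\lesssim R_k\,|g_{k+1}^i|/|s_k^i|+|r_{k+1}^i|.\tag{7}$$

*If $i$ is a kink, the $c_k$ are bounded away from zero; otherwise $c_k=0$. The upper bounds depend only on the parameters and the range of the slopes.*

*Proof.* Let $q\in[h_i^-,h_i^+]$ be the slope of the chord of $\phi^i$ between $u_k$ and $u_{k+1}$. If these points coincide, use the slope of a linear piece containing them. Then $y_k^i=qs_k^i+r_{k+1}^i-r_k^i$.

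Let $\kappa>0$ be the distance from $[h_i^-,h_i^+]$ to the complement of $(\epsilon,1/\epsilon)$. If $R_k<\kappa|s_k^i|$, Step 4 keeps the secant quotient, so $|\lambda_{k+1}^i-q||s_k^i|\le R_k$. Otherwise this product is at most $\overline\lambda R_k/\kappa$. In both cases

$$|\lambda_{k+1}^i-q|\,|s_k^i|\lesssim R_k.\tag{8}$$

Because $|g_k^i|\le(\overline\lambda/\underline\alpha)|s_k^i|$, we have $|g_{k+1}^i|\le|g_k^i|+|y_k^i|\lesssim|s_k^i|+R_k$. Therefore

$$|\lambda_{k+1}^i-q|\,|g_{k+1}^i|\lesssim R_k.\tag{9}$$

The zero of the chord is $S=u_{k+1}-\phi^i(e_{k+1})/q$, and

$$z_{k+1}-S=g_{k+1}^i\Big(\frac1q-\frac1{\lambda_{k+1}^i}\Big)-\frac{r_{k+1}^i}{q}.\tag{10}$$

If $u_ku_{k+1}\ge0$, then $S=0$. If the two points are $P>0$ and $-N<0$, then

$$S=-\frac{(h_i^+-h_i^-)PN}{h_i^+P+h_i^-N}.\tag{11}$$

Thus $S=-c_k\omega_k$ with $(h_i^+-h_i^-)/(2h_i^+)\le c_k\le(h_i^+-h_i^-)/h_i^-$. Inserting (9) in (10) gives (6), and inserting (8) gives (7). □

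The next estimate holds whatever steps the line search chooses.

**Lemma 4.** *Under Assumption A(i),* $\|e_{k+3}+d_{k+3}\|\lesssim\sum_{j=k}^{k+3}\|r_j\|$.

*Proof.* Fix $i$ and put $R=\sum_{j=k}^{k+3}|r_j^i|$. By (6), it suffices to prove $\omega_{k+2}\lesssim R$.

For $j=k+1,k+2$, (6) gives $z_j\le CR$, and

$$u_{j+1}=(1-\alpha_j)u_j+\alpha_jz_j.$$

So for these $j$, an upward crossing $u_j<0<u_{j+1}$ has $\omega_j\le u_{j+1}\le CR$.

It remains to treat $u_{k+2}>0>u_{k+3}$. Here $\omega_{k+2}\le|u_{k+3}|\le|z_{k+2}|\lesssim\omega_{k+1}+R$. Since $u_{k+2}>0$, either $\omega_{k+1}=0$ or it comes from an upward crossing. □

**Lemma 5.** *Under Assumption A, either Algorithm 2 stops at $x^*$, or $x_k\to x^*$ and $\alpha_k=1$ for all large $k$.*

*Proof.* By (2) and convexity, $x^*$ is the only minimizer, so the level sets of $F$ are compact. Normalize $F(x^*)=0$ and suppose that the algorithm does not stop.

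We have $J_k-J_{k+1}\ge(J_k-F_{k+1})/(k+2)$, so $J_k-F_{k+1}\to0$ along a subsequence. Along it, (4) gives $g_k\to0$. Hence $x_k$ and $x_{k+1}$ tend to $x^*$, and $J_k\to0$, along this subsequence. Since $J_k$ is nonincreasing and $F_k\le J_k$, the whole sequence converges to $x^*$.

Fix an integer $N>20/\underline\alpha$. We claim that $t_{k+N+4}/t_k\to0$. Otherwise (5) gives a subsequence of indices $k$ on which $t_j\asymp t_k$ for $k\le j\le k+N+4$. For $k+3\le j\le k+N+3$, Lemma 4 then yields $d_j=-e_j+o(t_j)$. Integrating (2) gives $F(x^*+e)=\frac12e^T\phi(e)+o(\|e\|^2)$. Consequently, uniformly in $\alpha\in[0,1]$,

$$F(x_j+\alpha d_j)=\big((1-\alpha)^2+o(1)\big)F_j,\qquad g_j^Td_j=-(2+o(1))F_j.$$

A unit step would give $t_{j+1}=o(t_j)$. Therefore $\alpha:=\alpha_j\le1/2$, and the trial step $2\alpha$ was rejected. With $\Delta_j=J_j/F_j-1$, this means

$$0\le\Delta_j\le4\alpha(\alpha-1+\sigma)+o(1).\tag{12}$$

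If $\sigma<1/2$, this is already impossible.

If $\rho\ge1/4$, put $w=(1-\alpha)^2\in[\frac14,1]$. Step 3 gives

$$\Delta_{j+1}=\theta_j\Big(\frac{J_j}{F_{j+1}}-1\Big)\ge\frac{1+\Delta_j-w}{4w}+o(1).$$

Using $\Delta_j\le4\alpha^2+o(1)$ from (12), we obtain

$$\Delta_{j+1}-\Delta_j\ge\frac{\alpha(2-13\alpha+32\alpha^2-16\alpha^3)}{4w}+o(1)\ge\frac{\underline\alpha}{20}+o(1),$$

because the cubic is at least $2-13\alpha+24\alpha^2>1/5$ on $[0,\frac12]$. After $N$ such increments we contradict $\Delta_j\le1+o(1)$. This proves the claim, and so $t_k^{1/k}\to0$.

Finally, $J_k\ge(\rho/(1+\rho))^kJ_0$, whereas $F(x_k+d_k)-\sigma g_k^Td_k\lesssim t_k^2$. Thus (4) holds with $\alpha=1$ for all large $k$. □

**Theorem 6.** *Suppose that Assumption A holds and Algorithm 2 does not stop. From any starting point, and for all large $k$,*

$$\begin{aligned}
t_{k+2}&\lesssim t_k^2&&\text{if }m=0,\\
t_{k+3}&\lesssim t_k^2+t_{k-1}^3+t_{k-3}^4+t_{k-4}^6&&\text{if }m=1,\\
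t_{k+4}&\lesssim t_k^2&&\text{for every }m.
\end{aligned}\tag{13}$$

*In particular, $t_k\lesssim\exp(-c\,2^{k/\ell})$ for some $c>0$, with $\ell$ given by (3).*

*Proof.* By Lemma 5 we may assume unit steps and $\|r_k\|\lesssim t_k^2$. Lemma 4 and (5) give the last line of (13). Lemma 3 gives

$$u_{j+2}=-c_j\omega_j+O(t_j^2),\tag{14}$$

which proves the first line.

Now let $m=1$. Let $u$ denote the kink coordinate and $v$ the vector of the other coordinates of the error. By (14),

$$\|v_{j+2}\|\lesssim t_j^2,\qquad (u_{j+2})_+\lesssim t_j^2.\tag{15}$$

If $|u_j|\ge t_j/2$, the step in the kink coordinate has size comparable to $t_j$. Then (7) gives the sharper estimate

$$(u_{j+2})_+\lesssim t_jt_{j+1}.\tag{16}$$

Since $\omega_{k+1}\le(u_{k+1})_++(u_{k+2})_+$, (14) and (15) imply

$$t_{k+3}\lesssim t_k^2+(u_{k+1})_+.\tag{17}$$

Fix a large constant $M$. If $t_{k-1}\le Mt_{k-3}^2$, then $t_{k+3}\lesssim t_{k-1}^2\lesssim t_{k-3}^4$, as required.

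Suppose instead that $t_{k-1}>Mt_{k-3}^2$. For $M$ large, (14) and (15) give

$$u_{k-1}\le-t_{k-1}/2,\qquad \omega_{k-3}\asymp t_{k-1},\tag{18}$$

with constants independent of $M$. In particular, $u_{k-3}u_{k-2}<0$. By (16) and (17),

$$t_{k+3}\lesssim t_{k-1}t_k.\tag{19}$$

*Case 1: $u_{k-2}>0$.* Then $u_{k-2}\ge\omega_{k-3}$, and (18) gives $\omega_{k-2}\asymp t_{k-1}$. Also $t_{k-2}^2\lesssim t_{k-3}^2<t_{k-1}/M$. For $M$ large, (14) therefore yields $t_{k-1}\lesssim|u_k|\le t_k$. Now (19) gives $t_{k+3}\lesssim t_k^2$.

*Case 2: $u_{k-2}<0$.* Then $\omega_{k-2}=0$, so $t_k\lesssim t_{k-2}^2$, and (19) gives $t_{k+3}\lesssim t_{k-2}^3$. The boundedness of the stepsizes gives $|u_{k-2}|\lesssim|u_{k-3}|+t_{k-3}^2$. Hence

$$|u_{k-2}|\lesssim\omega_{k-3}+t_{k-3}^2\lesssim t_{k-1}.$$

Together with (15), this shows $t_{k-2}\lesssim t_{k-1}+t_{k-4}^2$. Thus $t_{k+3}\lesssim t_{k-1}^3+t_{k-4}^6$, and (13) is proved.

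Put $\pi=2^{1/\ell}$. The relevant line of (13) bounds $t_k$ by a constant $C\ge1$ times a maximum of terms $t_{k-j}^{\,b}$ with $b\ge\max\{2,\pi^j\}$. For $m=1$, this uses $\pi^3=2$, $\pi^4<3$, $\pi^6=4$, and $\pi^7<6$. Since $t_k\to0$, we can choose $c>0$ so that $Ct_k\le\exp(-c\pi^k)$ at seven consecutive large indices. Induction extends this to all later indices. □

## 4. Worst-Case Results

We shall use one consequence of conjugate duality. Suppose that $F$ is strongly convex and its gradient has Lipschitz constant less than $1/\lambda$. Then $F^*-\frac\lambda2\|\cdot\|^2$ is finite and strongly convex. Its conjugate $f$ is therefore finite and convex, and the regularization of $f$ is $F$.

**Theorem 7.** *Let $n\ge2$ and $0\le m\le n$, and let the parameters satisfy Assumption A(ii) and $\epsilon\lambda<1$. There are a convex $f:\mathbb R^n\to\mathbb R$ satisfying Assumption A(i) with $m$ kinks, and a starting point, for which Algorithm 2 has*

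$$\log(1/t_k)\asymp2^{k/\ell}\quad\text{for all large }k.$$

*The hypotheses of Proposition 1 hold in this example. If $m=0$, then $F$ has a Lipschitz Hessian.*

The idea is to let two coordinates take turns carrying the error. While one is being solved, the coupling spoils the secant quotient of the other.

*Proof.* Choose $h$ with $\epsilon<h<\min\{1/\epsilon,1/\lambda\}$, and a small $\eta>0$. Put $\mu=h(1-\eta)$ and $\mu'=h(1+\eta)$. Take $h_i^-=h$ for all $i$, with $h_i^+=\mu'$ for $i\le m$ and $h_i^+=h$ otherwise. Let $\Phi(x)=\frac12x^T\phi(x)$.

It suffices to construct the first two coordinates. The others can be added through their terms of $\Phi$ and started at zero, where they remain. Below, $C_0$ denotes constants independent of $\eta$. Other implicit constants may depend on $\eta$.

*Part 1: scalar runs.* Run the secant method on $\phi^i$ from $u_0<0$, with first divisor $\mu$. Then $u_1>0$. Without a kink, $u_2=0$. With a kink, (11) gives $u_2<0$ and $u_3<0$, and then $u_4=0$.

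Let $L_i\in\{2,4\}$ be the length of this run and $W_i$ its list of divisors. The list does not depend on $|u_0|$, lies in $[\mu,\mu']$, begins with $\mu$, and ends with $h$. Note that $L_1+L_2=2\ell$.

Conversely, take any sequence $\nu_k\in[\mu,\mu']$ with distinct consecutive terms, and any $G_0\ne0$. Define

$$G_{k+1}=G_k\Big(1-\frac{\nu_{k+1}}{\nu_k}\Big),\qquad X_k=\sum_{j\ge k}\frac{G_j}{\nu_j}.\tag{20}$$

Then $X_{k+1}-X_k=-G_k/\nu_k$, and the secant quotient of this step is $\nu_{k+1}$. Also $|G_{k+1}|\le3\eta|G_k|$, so

$$|X_{k+1}|\le C_0\eta|X_k|,\qquad|G_k-\phi^i(X_k)|\le C_0\eta|X_k|.\tag{21}$$

*Part 2: the orbit.* First run Algorithm 2 on $Q(x)=\frac h2\|x\|^2$ from $(1,1)$. All trial points are multiples of $(1,1)$, and all secant quotients equal $h$. By Lemma 5, the run stops at zero. Let $G_{-1}$ be its last nonzero gradient. Choose $R>0$ smaller than the norm of every nonzero point that it evaluates.

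Next, divide the indices $k\ge0$ into phases $j=0,1,2,\dots$, of length $L_1$ for odd $j$ and $L_2$ for even $j$. Coordinate 1 is *active* in the odd phases, and coordinate 2 in the even phases $j\ge2$. At other times a coordinate is *idle*. Every maximal idle stretch has even length.

Use the divisors $W_i$ in an active phase, and

$$h(1-\vartheta),\ \mu',\ \mu,\ \mu',\ \dots,\ \mu'$$

in an idle stretch. Define each coordinate by (20), starting the recursion from $G^i_{-1}$ with $\nu_{-1}=h$.

Let $a>0$ be small and put $a_j=a^{2^j}$. In each idle stretch, choose $\vartheta$ so that the following active phase $j$ begins with gradient entry $-a_j$. To see that this is possible, let $k$ be the first index of the stretch. The preceding divisor is $h$, so $G_k^i=\vartheta G_{k-1}^i$. The entry to be prescribed is therefore $G_{k-1}^i\psi(\vartheta)$, where $\psi$ is one of finitely many smooth functions with $\psi(0)=0$ and $\psi'(0)\ne0$. The required value $-a_j/G_{k-1}^i$ of $\psi$ tends to zero with $a$, uniformly in $j$. So a solution with $0<|\vartheta|\le\eta/2$ exists for small $a$.

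From now on, $X_k$ and $G_k$ denote the resulting vectors, and $r_k=G_k-\phi(X_k)$. In phase $j\ge1$, the active coordinate has size comparable to $a_j$. It differs from a scalar run of Part 1 by $O(a_{j+2})$, while its gradient entries agree with that run exactly. The idle coordinate and its gradient entries are $O(a_{j+1})=O(a_j^2)$. Hence

$$\|X_k\|\asymp a_j,\qquad\|r_k\|\lesssim\|X_k\|^2.\tag{22}$$

Phase $j$ begins at index $j\ell+O(1)$, so $\log(1/\|X_k\|)\asymp2^{k/\ell}$.

*Part 3: the function.* Let $\chi$ be smooth, equal to one for $\|x\|\le1/8$ and to zero for $\|x\|\ge1/4$. Put

$$B(x)=\sum_{k\ge0}r_k^T(x-X_k)\,\chi\Big(\frac{x-X_k}{\|X_k\|}\Big).$$

By (21), the supports are disjoint for small $\eta$, and $\|\nabla^2B\|\le C_0\eta$. By (22), the third derivatives are bounded off the origin. Thus $B$ has a Lipschitz Hessian and vanishes at zero together with its first two derivatives. Moreover, $B(X_k)=0$ and $\nabla(\Phi+B)(X_k)=G_k$.

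Take $a$ so small that $\|X_0\|\le\eta R$, and define

$$\widetilde Q(x)=Q(x-X_0)+\Phi(X_0),\qquad F=\widetilde Q+\chi(\cdot/R)\,(\Phi+B-\widetilde Q).$$

On $\|x\|\le R$, the derivatives of $\Phi+B-\widetilde Q$ of order $j=0,1,2$ are bounded almost everywhere by $C_0\eta R^{2-j}$. Hence $\|\nabla^2F-hI\|\le C_0\eta$ almost everywhere. For small $\eta$, $F$ is therefore the regularization of a finite convex function.

Near zero, $F=\Phi+B$. This gives $x^*=0$, $F(0)=0$, expansion (2), and the stated regularity.

*Part 4: the algorithm follows the orbit.* Start from $X_0+(1,1)$. The functions $F$ and $\widetilde Q$ have equal values at all translates by $X_0$ of the points evaluated in the preliminary run. Their gradients also agree at these points, except at $X_0$ itself. The algorithm therefore repeats that run and arrives at $X_0$. Its quotients there are $h(1-G_0^i/G_{-1}^i)$, as prescribed.

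All later quotients lie in $[\mu,\mu']\subset(\epsilon,1/\epsilon)$, so Step 4 keeps them. It remains to check (4). Let $X_{-1}$ be the iterate preceding $X_0$. Then $\|X_k\|\le C_0\eta\|X_{k-1}\|$ for all $k\ge0$. At $X_k$, the reference value $J$ is at least $\frac\rho{1+\rho}F(X_{k-1})$, and hence at least a fixed multiple of $\eta^{-2}\|X_k\|^2$. On the other hand,

$$F(X_{k+1})-\sigma G_k^T(X_{k+1}-X_k)\le C_0\|X_k\|^2.$$

For small $\eta$, every unit step is accepted. □

Table 1 compares these results with the separable case.

**Table 1.** Worst-case R-orders for $n\ge2$.

| Kinks | Separable $F$ (Lipschitz Hessian [7], or strongly semismooth $g$ [8]) | Assumption A (Theorems 6 and 7) |
|---|---|---|
| $m=0$ | $(1+\sqrt5)/2$ | exactly $2^{1/2}$ |
| $m=1$ | at least $2^{1/3}$ | exactly $2^{1/3}$ |
| $m\ge2$ | at least $2^{1/3}$ | exactly $2^{1/4}$ |

The loss caused by kinks can be removed, because a proximal step does not cross a kink to first order. The following Steffensen-type scheme is related to the scalar two-evaluation method of [8].

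**Proposition 8.** *Let Assumption A(i) hold, with remainder at most $M\|e\|^2$ on a ball centered at $x^*$. For $x_k\neq x^*$ in that ball, put $x_{k+1}=p(x_k)$ and $x_{k+2}=x_{k+1}+d_{k+1}$, with the divisors for $d_{k+1}$ given by Step 4. Then $t_{k+2}\le CMt_k^2$, where $C$ depends only on the parameters and the range of the slopes.*

*Proof.* The proximal step is a unit step with $\lambda_k^i=1/\lambda$. Lemma 3 applies after enlarging $[\underline\lambda,\overline\lambda]$ to contain this value. We have $u_{k+1}=(1-\lambda h_i^\pm)u_k-\lambda r_k^i$ with $1-\lambda h_i^\pm\ge0$, so $\omega_k\le\lambda|r_k^i|$. Now (6) gives $t_{k+2}\le C(\|r_k\|+\|r_{k+1}\|)$, and $t_{k+1}\le t_k$ completes the proof. □

We finish by showing that two evaluations per squaring are necessary in high dimension. Call a method *zero-respecting* if it starts at $x_0=0$, evaluates $F$ and $g$ at $x_0,x_1,\dots$, and keeps $x_{k+1}^i=0$ as long as $g^i(x_0)=\dots=g^i(x_k)=0$. Every rule of coordinatewise stepsizes has this property, whatever memory or line search it uses. The term and the chain technique follow [11]. Doubly logarithmic lower bounds for second-order methods appear in [12].

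**Theorem 9.** *There are absolute constants $b_0,C>0$ with the following property. For every deterministic zero-respecting method, every $n$, and every $b\in(0,b_0]$, there is a finite convex $f$ whose regularization satisfies*

$$\frac1{6\lambda}I\preceq\nabla^2F\preceq\frac5{6\lambda}I,\qquad \operatorname{Lip}(\nabla^2F)\le\frac C\lambda,$$

*such that $\nabla^2F(x^*)$ is diagonal, $\|x^*\|\le2b$, and*

$$\|x_k-x^*\|\ge\tfrac12b^{2^j}\qquad(0\le j<n,\ k\le2j).$$

*Proof.* Let $b_i=b^{2^{i-1}}$. Let $\zeta$ be smooth, equal to one on $[-\frac12,\frac12]$ and to zero outside $(-1,1)$. For $h_i\in\{1,2\}$, define

$$3\lambda F(x)=\sum_{i=1}^n\frac{h_i}2(x^i)^2-b_1x^1-\sum_{i<n}b_{i+1}x^{i+1}\,\zeta\Big(\frac{8(x^i-b_i/h_i)}{b_i}\Big)\zeta\Big(\frac{x^{i+1}}{b_i}\Big).$$

The $i$th coupling term has second derivatives $O(b_i)$ and third derivatives $O(1)$. Each variable occurs in at most two such terms, so the Hessian bounds hold for small $b$, independently of $n$. Near the point with coordinates $b_i/h_i$, all cutoffs equal one. This point is thus $x^*$, and the Hessian there is diagonal.

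The supports of the first cutoff for $h_i=1$ and for $h_i=2$ are disjoint, and neither contains zero. Hence, at a point with $x^l=0$ for all $l\ge i$, the values of $F$ and $g$ do not depend on $h_i,\dots,h_n$, and $g^l=0$ for $l>i$.

Let $k_i$ be the first index with $g^i(x_{k_i})\ne0$. By the preceding observation, $k_i$ and $x_0,\dots,x_{k_i+1}$ depend only on $h_1,\dots,h_{i-1}$. These points have zero coordinates beyond the $i$th. Choose the $h_i$ successively, so that the first cutoff vanishes at $x^i_{k_i+1}$. If $k_i=\infty$, make the remaining choices arbitrarily. Then $g^{i+1}(x_{k_i+1})=0$, so $k_{i+1}\ge k_i+2$.

It follows that $x_k^{j+1}=0$ for $k\le2j$. The corresponding coordinate of $x^*$ is at least $b_{j+1}/2$. □

For fixed small $b$ and sufficiently large $n$, accuracy $\varepsilon$ therefore requires $2\log_2\log(1/\varepsilon)-O(1)$ evaluations. Proposition 8 attains this count on the same class, up to an additive constant, provided that the safeguard interval contains $[1/(6\lambda),5/(6\lambda)]$.

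## 5. Conclusions

Under Assumption A, diagonal structure at the minimizer alone makes the safeguarded MSG algorithm superlinear, from every starting point. For $n\ge2$ its exact worst-case order is $2^{1/(2+\min\{m,2\})}$, so it depends only on whether there are no kinks, one kink, or several. Alternation with proximal steps locally gives the order $2^{1/2}$ in all three cases, which is the best dimension-independent order for deterministic zero-respecting methods. These are worst-case statements with exact proximal values. They do not describe typical orbits or minimizers with nondiagonal generalized Hessians.
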